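\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amssymb, amsfonts}

\newtheorem{ques}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\eps}{\varepsilon}

\title[Determination by the measures of dilations]{Determination of symmetric convex bodies by the measures of their dilations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask on how many norms the density of a $\log$-concave measure $\mu$ on $\R^n$, $n\ge2$, must depend if the function $t\mapsto\mu(tK)$ is to determine every symmetric convex body $K$. One norm is never enough. Two are enough in every dimension: the density $e^{-|x|^2-\|x\|_L^p}$ works for a Baire typical body $L$ and all irrational $p>1$, and $L$ can be of class $C^{2,\alpha}$ for all $\alpha<1$. For norms of class $C^{2,1}$, the least number is exactly $n$. The exponent matters as well: if $n\ge3$, then for a dense set of rational $p$, including $p=1$, no body $L$ works.
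\end{abstract}

\maketitle

\section{Introduction}

Throughout the paper $n\ge2$. We write $|x|$ for the Euclidean length of a vector, $|A|$ for the volume of a set, $B_2^n$ and $\Sp$ for the Euclidean unit ball and sphere, and $d\theta$ for surface measure. A symmetric convex body is a compact convex set $K=-K$ with interior points. It is the unit ball of a norm $\|\cdot\|_K$, and its radial function is $\rho_K(\theta)=1/\|\theta\|_K$. Smoothness of a norm, or of its unit ball, refers to the restriction of the norm to $\Sp$. The class $C^{k,\alpha}$ consists of functions whose derivatives of order $k$ are H\"older with exponent $\alpha$ (Lipschitz if $\alpha=1$). Our $\log$-concave measures have densities $e^{-V}$ with $V$ convex. Normalizing constants play no role and are left out.

By Funk's theorem, the volumes of the central hyperplane sections determine a symmetric convex body (see \cite{Gardner}). Zvavitch \cite{Z1} extended this to measures with an even, positive, continuous density. For such measures the dilates of a body may carry further information, and V.~Milman proposed to use it in the Busemann--Petty problem (see \cite{Z2}). Lafi and Zvavitch \cite{LZ1} found that the dilates can be informative without any sections. They considered a probability measure $\mu$ with density $e^{-\phi(\|x\|_L)}$, where $\phi$ is convex and increasing, and deduced from a large deviation principle that
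$$
\mu(tRL)\le\mu(tK)\ \text{ for all large }t\quad\Longrightarrow\quad RL\subseteq K.
$$
An analog for mixed measures appears in \cite{LZ2}. In a discrete setting, Royer \cite{Royer} recovered a symmetric convex body from the numbers of lattice points in the dilates of all its integer translates.

The result of \cite{LZ1} shows that $\mu(tK)=\mu(tRL)$ for all large $t$ forces $K=RL$. So the dilates of $L$ are recognized by a single function of one variable. We ask whether all bodies can be recognized in this way. Call a measure $\mu$ \emph{determining} if, for symmetric convex bodies $K$ and $M$,
$$
\mu(tK)=\mu(tM)\ \text{ for all large }t\quad\Longrightarrow\quad K=M.
$$
We have not found the following questions in the literature.

\begin{ques}\label{q1}
Can $L$ and $\phi$ be chosen so that $e^{-\phi(\|x\|_L)}dx$ is determining?
\end{ques}

A body $L$ with linear symmetries other than $\pm I$ clearly fails. In Section \ref{one} we show that every $L$ fails, however irregular it is, and that the failure is not caused by symmetries.

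Say that $\mu$ \emph{depends on the norms} of $L_1,\dots,L_m$ if it has a locally integrable density of the form $f(\|x\|_{L_1},\dots,\|x\|_{L_m})$. Products of the densities in \cite{LZ1} are the basic examples.

\begin{ques}\label{q2}
What is the least number of norms on which a determining $\log$-concave measure on $\R^n$ can depend?
\end{ques}

Counting dimensions suggests $n$. In Section \ref{two} we prove that the answer is $2$ in every dimension. The measure
\begin{equation}\label{mu}
d\mu_{L,p}=e^{-|x|^2-\|x\|_L^p}\,dx
\end{equation}
is determining for a typical $L$, in the sense of Baire category, and every irrational $p>1$. One may even take $L$ of class $C^{2,\alpha}$ for all $\alpha<1$. In Section \ref{smooth} we show that for norms of class $C^{2,1}$ the answer is exactly $n$. Thus, for $n\ge3$, the dimension count becomes correct precisely at three derivatives.

\begin{ques}\label{q3}
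Does the arithmetic nature of the exponent in (\ref{mu}) matter?
\end{ques}

In Section \ref{rat} we show that it does when $n\ge3$. If $p=2a/b\ge1$, where $a$ and $b$ are positive integers of different parity, then $\mu_{L,p}$ is not determining for any $L$. Hence, for a typical $L$, both the good and the bad exponents are dense in $[1,\infty)$. We do not settle the case where $p/2\ne1$ is a ratio of odd integers, nor rational $p\neq2$ in the plane.

The range of $t$ is immaterial in these results. Our counterexamples satisfy $\mu(tK)=\mu(tM)$ for all $t>0$, and our uniqueness theorems need equality only on an open interval.

Several of the tools are classical. Baire category has a long history in convexity \cite{Gruber}, and was applied to tomography by Vol\v{c}i\v{c} and Zamfirescu \cite{VZ}. There the unknown body is typical, whereas here the measure is typical and the unknown body is arbitrary. Encoding several variables in one by rationally independent exponents goes back to Kronecker and Bohr. We slide level sets as in continuous Steiner symmetrization \cite{Brock}, and Section \ref{rat} uses a simple form of Nash's iteration with smoothing \cite{Nash}.

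\section{The case of one norm}\label{one}

\begin{theorem}\label{thm1}
For every symmetric convex body $L\subset\R^n$ there are symmetric convex bodies $K\ne M$ such that $\mu(tK)=\mu(tM)$ for all $t>0$ and all measures $\mu$ depending on the norm of $L$.
\end{theorem}

We prepare the construction for $m$ norms, since it will be used again in Section \ref{smooth}. Given $L_1,\dots,L_m$, let $\nu_K$ be the image of Lebesgue measure on $K$ under the map
$$
T(x)=(\|x\|_{L_1},\dots,\|x\|_{L_m}).
$$
If $\mu$ has density $f\circ T$, then $\mu(tK)=t^n\int f(tz)\,d\nu_K(z)$. Therefore
\begin{equation}\label{nu}
\nu_K=\nu_M\quad\Longrightarrow\quad\mu(tK)=\mu(tM)\ \text{ for all }t>0.
\end{equation}
Put $d=n-1$, and for $y\in\R^d$ let
$$
u(y)=\|(y,1)\|_{L_1},\qquad Q(y)=\big(\|(y,1)\|_{L_j}/u(y)\big)_{j=2}^m.
$$
When $m=1$ the map $Q$ is omitted. Call $W\in C^{1,1}(B_2^d)$ \emph{admissible} if $0\le W\le2$, $|\nabla W|\le3$, and $D^2W\ge I$ almost everywhere.

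\begin{lemma}\label{glue}
There is $\delta_0>0$, depending only on $L_1$, with the following property. Let $0<\delta<\delta_0$, and let $W\ne\widetilde W$ be admissible functions which agree for $|y|\ge3/4$. Suppose that $(W(y),Q(\delta y))$ and $(\widetilde W(y),Q(\delta y))$ have the same distribution with respect to $u(\delta y)^{-n}dy$ on $B_2^d$. Then there are symmetric convex bodies $K\ne M$ with $\nu_K=\nu_M$.
\end{lemma}

\begin{proof}
The function $u$ is convex, has a Lipschitz constant $\Lambda$, and is bounded below by some $u_0>0$. On $\delta B_2^d$ define
$$
U(y)=u(y)\big(1+\delta W(y/\delta)\big),
$$
and define $\widetilde U$ from $\widetilde W$ in the same way. For a unit vector $e$ we have, in the sense of distributions,
$$
\partial_e^2U=(1+\delta W)\,\partial_e^2u+2\,\partial_eu\,\partial_eW+\delta^{-1}u\,\partial_e^2W\ge-6\Lambda+u_0/\delta,
$$
where $W$ and its derivatives are evaluated at $y/\delta$. So $U$ and $\widetilde U$ are convex for small $\delta$. They have a Lipschitz constant $C$ depending only on $L_1$.

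Consider the vectors $\xi$ for which the affine function $y\mapsto\langle(y,1),\xi\rangle$ supports $U$ at an interior point of $\delta B_2^d$. They form a bounded set. For small $\delta$ each of them satisfies
$$
0<u_0-2C\delta\le\langle(y,1),\xi\rangle\le U(y),\qquad |y|\le\delta.
$$
Since also $u\le U$, the norm
$$
\|x\|_K=\max\Big\{\|x\|_{L_1},\ \sup_\xi|\langle x,\xi\rangle|\Big\}
$$
satisfies $\|(y,1)\|_K=U(y)$ for $|y|\le\delta$.

Let $\Gamma=\{r(y,1):r\in\R,\ |y|\le\delta\}$. Set $\|r(y,1)\|_M=|r|\widetilde U(y)$ on $\Gamma$, and $\|x\|_M=\|x\|_K$ elsewhere. As $U=\widetilde U$ near $|y|=\delta$, this function is convex near every nonzero point. It is therefore convex on each line missing the origin and, by continuity, on every line. So it is a norm, and $M\ne K$.

For a bounded Borel function $G$, the substitutions $x=r(\delta y,1)$ and $s=|r|u(\delta y)$ give
$$
\int_{K\cap\Gamma}G(T(x))\,dx=2\delta^d\int_{B_2^d}\int_0^{1/(1+\delta W(y))}G\big(s,sQ(\delta y)\big)s^{n-1}ds\,\frac{dy}{u(\delta y)^n}.
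$$
By assumption, the right side does not change when $W$ is replaced by $\widetilde W$. The two bodies coincide outside $\Gamma$, so $\nu_K=\nu_M$.
\end{proof}

We will apply the lemma to perturbations of two model functions. Let $c$ be a nonzero smooth function with compact support in $(1/3,2/3)$. If $c$ is small in $C^2$, then $S(y)=y+c(|y|)e_1$ is a diffeomorphism of $\R^d$ close to the identity in $C^2$. Put
$$
W_0(y)=|y|^2,\qquad W_1(y)=|S^{-1}(y)|^2.
$$
These smooth functions agree unless $1/3<|y|<2/3$, and
\begin{equation}\label{balls}
\{W_1\le r^2\}=c(r)e_1+rB_2^d.
\end{equation}
We fix $c$ so small that every nonnegative function sufficiently close to $W_0$ or $W_1$ in $C^{1,1}(B_2^d)$ is admissible.

\begin{proof}[Proof of Theorem \ref{thm1}]
Take $m=1$ and $L_1=L$. Since $u$ is Lipschitz, the weight $J_\delta(y)=(u(0)/u(\delta y))^n$ tends to $1$ in the Lipschitz norm on $B_2^d$ as $\delta\to0$. For $0\le r\le1$ let
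$$
A_i(r)=\int_{\{W_i\le r^2\}}J_\delta(y)\,dy,\qquad i=0,1.
$$
These functions are strictly increasing and agree outside $(1/3,2/3)$. By (\ref{balls}),
$$
A_1'(r)=r^{d-1}\int_{\mathbb{S}^{d-1}}J_\delta\big(c(r)e_1+r\theta\big)\big(1+c'(r)\theta_1\big)\,d\theta,
$$
and the same formula with $c=0$ gives $A_0'$. Hence both $A_0$ and $A_1$ tend to $|B_2^d|r^d$ in $C^{1,1}([1/4,1])$. Consequently $F=A_0^{-1}\circ A_1$, which is the identity outside $(1/3,2/3)$, tends to the identity in $C^{1,1}([0,1])$.

It follows that $\widetilde W=F(\sqrt{W_1})^2$ tends to $W_1$ in $C^{1,1}$, and so is admissible for small $\delta$. It equals $W_0$ for $|y|\ge2/3$. The set $\{\widetilde W\le F(r)^2\}=\{W_1\le r^2\}$ has weighted measure $A_1(r)=A_0(F(r))$, so $\widetilde W$ and $W_0$ have the same distribution. They are different, since some of the balls (\ref{balls}) are not centered at the origin. Lemma \ref{glue} and (\ref{nu}) complete the proof.
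\end{proof}

\begin{remark}
The body $M$ can be chosen not to be a linear image of $K$. Let $c$ range over a small closed ball in a space of dimension $n^2+1$. One value of $\delta$ serves for all these $c$, the body $K$ stays fixed, and $M$ depends on $c$ continuously and injectively. The linear images of $K$ are parametrized by the quotient of $GL(n)$ by the stabilizer of $K$. So they form a countable union of compact sets, each of which embeds in $\R^{n^2}$. By Baire's theorem and invariance of domain, this union cannot contain all the bodies $M$.
\end{remark}

\section{The case of two norms}\label{two}

Let $\mathcal K$ be the space of symmetric convex bodies in $\R^n$ with the Hausdorff metric. We identify $L$ with the function $q(\theta)=\|\theta\|_L$ on $\Sp$. Let $\mathcal K_+$ consist of those $L$ for which $q\in C^{2,\alpha}$ for all $\alpha<1$ and the Hessian of $\|\cdot\|_L$ at each $\theta\in\Sp$ is positive definite on $\theta^\perp$. We regard $\mathcal K_+$ as an open subset of the Fr\'echet space of even functions in $\bigcap_{\alpha<1}C^{2,\alpha}(\Sp)$. Both $\mathcal K$ and $\mathcal K_+$ are Baire spaces.

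\begin{theorem}\label{thm2}
Each of the spaces $\mathcal K$ and $\mathcal K_+$ contains a dense $G_\delta$ set of bodies $L$ with the following property. If $p>1$ is irrational, $K$ and $M$ are symmetric convex bodies, and $\mu_{L,p}(tK)=\mu_{L,p}(tM)$ for all $t$ in an open subinterval of $(0,\infty)$, then $K=M$.
\end{theorem}

The proof rests on two lemmas. The first is a converse to (\ref{nu}).

\begin{lemma}\label{irr}
Let $p_1,\dots,p_m\ge1$ be linearly independent over $\mathbb Q$, and let $\mu$ have density $\exp(-\sum_j\|x\|_{L_j}^{p_j})$. If $\mu(tK)=\mu(tM)$ on an open subinterval of $(0,\infty)$, then $\nu_K=\nu_M$.
\end{lemma}

\begin{proof}
Both sides are real-analytic in $t>0$, so they agree for all $t>0$. Changing variables and expanding the exponential, we get
$$
0=t^{-n}\big(\mu(tK)-\mu(tM)\big)=\sum_{k\in\mathbb Z_{\ge0}^m}a_k\,t^{k_1p_1+\dots+k_mp_m},
$$
where
$$
a_k=\int\prod_{j=1}^m\frac{(-z_j^{p_j})^{k_j}}{k_j!}\,d(\nu_K-\nu_M)(z),\qquad\sum_k|a_k|<\infty.
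$$
The exponents of $t$ are distinct, and only finitely many lie below any given bound. If some $a_k$ were nonzero, we could divide by the lowest power present and let $t\to0$ to reach a contradiction. Thus $\nu_K-\nu_M$ annihilates all polynomials in $z_1^{p_1},\dots,z_m^{p_m}$. It has compact support in $[0,\infty)^m$, so it vanishes by the Stone--Weierstrass theorem.
\end{proof}

The second lemma limits how much a convex body can oscillate.

\begin{lemma}\label{osc}
Let $q_0$ and $\psi$ be smooth real functions on $\Sp$, with $\nabla q_0\ne0$ on the support of $\psi$. For each $N\ge1$ there is a constant $C$ such that
$$
\Big|\int_{\Sp}\rho_K^n\,\psi\,e^{i\lambda q_0}\,d\theta\Big|\le\frac{C}{\lambda^2}
$$
for all real $\lambda\ne0$ and all $K\in\mathcal K$ with $N^{-1}B_2^n\subseteq K\subseteq NB_2^n$.
\end{lemma}

\begin{proof}
By a partition of unity and a rotation, we may assume that $\psi$ is supported in the chart $\theta=(y,1)/\sqrt{1+|y|^2}$, $|y|<1$. There $\rho_K^n\,d\theta=v(y)^{-n}dy$, where $v(y)=\|(y,1)\|_K$ is convex, $N$-Lipschitz and at least $1/N$. Mollification preserves these properties, so we may take $v$ smooth. Convexity gives $|\partial_i\partial_jv|\le\Delta v$, and the divergence theorem bounds $\int_{B_2^d}\Delta v$ in terms of $n$ and $N$. So the derivatives of $v^{-n}$ of order at most two are bounded in $L^1(B_2^d)$, uniformly in $K$. Now integrate by parts twice, using
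$$
e^{i\lambda q_0}=\frac{\langle\nabla q_0,\nabla e^{i\lambda q_0}\rangle}{i\lambda|\nabla q_0|^2}.\qedhere
$$
\end{proof}

The idea is now to put small ripples on $L$, with different frequencies in different places. A ripple of frequency $\lambda$ and height $\eps$ contributes a term of order $\eps\lambda$ to a suitable integral against $\nu_K$. By Lemma \ref{osc}, no convex body can cancel this term once $\eps$ is much larger than $\lambda^{-3}$.

\begin{proof}[Proof of Theorem \ref{thm2}]
For an integer $N\ge2$, let $\mathcal H_N$ be the set of functions $h=\rho_K^n-\rho_M^n$, where $K,M\in\mathcal K$ lie between $N^{-1}B_2^n$ and $NB_2^n$, and $\max|h|\ge1/N$. By the Blaschke selection theorem, $\mathcal H_N$ is compact in $C(\Sp)$. In either of our two spaces, let $\mathcal G_N$ be the set of those $q$ for which no $h\in\mathcal H_N$ satisfies
\begin{equation}\label{orth}
\int_{\Sp}h\,G(q)\,d\theta=0\quad\text{for all continuous }G:\R\to\mathbb C.
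\end{equation}

Suppose that $L$ belongs to every $\mathcal G_N$, and let $p,K,M$ be as in the theorem. Lemma \ref{irr} gives $\nu_K=\nu_M$ for the norms $|\cdot|$ and $\|\cdot\|_L$. In particular, $G(\|x\|_L/|x|)$ has the same integral over $K$ as over $M$. In polar coordinates this is (\ref{orth}) for $h=\rho_K^n-\rho_M^n$. So $h$ lies in no $\mathcal H_N$, which means that $K=M$.

It remains to show that $\mathcal G_N$ is open and dense. Condition (\ref{orth}) is preserved under uniform limits of the pair $(h,q)$. Since $\mathcal H_N$ is compact, the complement of $\mathcal G_N$ is closed.

For density, note that the nonconstant even polynomials $q_0$ belonging to $\mathcal K_+$ are dense in both spaces. Indeed, in $\mathcal K$ one can smooth a norm and add a small multiple of $|x|$. In $\mathcal K_+$ smoothing converges in each $C^{2,\alpha}$, because the function lies in $C^{2,\alpha'}$ for $\alpha<\alpha'<1$. Finally, polynomials are dense in $C^\infty(\Sp)$.

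Fix such a $q_0$. Its critical values form a semialgebraic set of measure zero, hence a finite set, and its level sets are nowhere dense. So the symmetric open set
$$
\Omega=\{\theta\in\Sp:q_0(\theta)\text{ is not a critical value}\}
$$
is dense. Each $h\in\mathcal H_N$ is even and nonzero, so $\int h\psi\,d\theta>1$ for some even real $\psi\in C_c^\infty(\Omega)$. By compactness there are finitely many such functions $\psi_1,\dots,\psi_l$ with
\begin{equation}\label{test}
\max_{1\le k\le l}\int_{\Sp}h\psi_k\,d\theta>1\qquad\text{for all }h\in\mathcal H_N.
\end{equation}
For large $\lambda$ put
$$
q=q_0+\frac{\ln\lambda}{\lambda^3}\sum_{j=1}^l\psi_j\cos(j\lambda q_0).
$$
Then $\|q-q_0\|_{C^{2,\alpha}}=O(\lambda^{\alpha-1}\ln\lambda)$ for each $\alpha<1$. Thus $q\in\mathcal K_+$ for large $\lambda$, and $q\to q_0$ in both spaces.

Choose a smooth function $\chi$ on $\R$ which vanishes near the critical values of $q_0$ and equals $1$ near $\bigcup_jq_0(\operatorname{supp}\psi_j)$. For large $\lambda$ we have $\chi(q)=\chi(q_0)$. Let $G_k(s)=\chi(s)e^{-ik\lambda s}$, $1\le k\le l$. Expanding $e^{-ik\lambda(q-q_0)}$ gives, uniformly on the sphere,
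$$
G_k(q)=\chi(q_0)e^{-ik\lambda q_0}-\frac{ik\ln\lambda}{2\lambda^2}\sum_{j=1}^l\psi_j\big(e^{i(j-k)\lambda q_0}+e^{-i(j+k)\lambda q_0}\big)+O\Big(\frac{\ln^2\lambda}{\lambda^4}\Big).
$$
Multiply by $h\in\mathcal H_N$ and integrate. Lemma \ref{osc} applies to every term with a nonzero frequency, so
$$
\int_{\Sp}h\,G_k(q)\,d\theta=-\frac{ik\ln\lambda}{2\lambda^2}\int_{\Sp}h\psi_k\,d\theta+O(\lambda^{-2}),
$$
uniformly in $h$ and $k$. By (\ref{test}), once $\lambda$ is large, every $h\in\mathcal H_N$ makes one of these integrals nonzero. Hence $q\in\mathcal G_N$, and $\mathcal G_N$ is dense.
\end{proof}

\begin{remark}
The proof shows that, for a typical $L$, a symmetric convex body is determined by the volumes of its intersections with the nested cones $\{x:\|x\|_L\le s|x|\}$, $s>0$.
\end{remark}

\begin{remark}
For arbitrary pairs of bodies, an inequality between the measures of the dilates does not give an inclusion. Let $\mu$ have density $\exp(-\sum_{j=1}^m\phi_j(\|x\|_{L_j}))$ with all $\phi_j$ increasing. Choose $r\in(0,1)$ so that $\|x\|_{L_j}\le\|y\|_{L_j}$ for all $j$ whenever $|x|\le r$ and $|y|\ge1$. Take a long thin body $K\not\subseteq B_2^n$ with $|K|\le|rB_2^n|/2$. The set $rB_2^n\setminus K$ has at least the volume of $K\setminus B_2^n$, and after any dilation the density on it is at least as large. Hence $\mu(tK)\le\mu(tB_2^n)$ for all $t>0$.
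\end{remark}

\section{The case of smooth norms}\label{smooth}

For $n\ge3$, the next result shows that the smoothness in Theorem \ref{thm2} cannot be raised to $\alpha=1$.

\begin{theorem}\label{thm3}
{\rm(a)} Let $L_1,\dots,L_m\subset\R^n$ be symmetric convex bodies of class $C^{2,1}$, with $m\le n-1$. There are symmetric convex bodies $K\ne M$ such that $\mu(tK)=\mu(tM)$ for all $t>0$ and all $\mu$ depending on the norms of $L_1,\dots,L_m$.

{\rm(b)} There are real-analytic symmetric convex bodies $L_1,\dots,L_n\subset\R^n$ such that $\exp(-\sum_j\|x\|_{L_j}^{p_j})\,dx$ is determining whenever $p_1,\dots,p_n\ge1$ are linearly independent over $\mathbb Q$. Equality on an open interval of dilations suffices.
\end{theorem}

\begin{proof}
(a) We use the notation of Section \ref{one}. An affine change of $y$ comes from a linear change of $x$, and so does not affect the statement. We may thus assume that the rank of $DQ$ attains its maximum $k$ at $y=0$. Here $k\le m-1<d$.

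Take $k$ components of $Q-Q(0)$ with independent differentials at $0$. Complete them by $d-k$ linear functions to local coordinates $\zeta=(\zeta_1,\zeta')$ of class $C^{2,1}$, where $\zeta_1$ is one of the added functions. Since the rank of $DQ$ never exceeds $k$, the map $Q$ does not depend on $\zeta_1$ near $0$. In these coordinates $u^{-n}dy=J(\zeta)\,d\zeta$, where $J>0$ is of class $C^{1,1}$. Put
$$
z=Z(y)=\Big(\int_0^{\zeta_1}J(s,\zeta')\,ds,\ \zeta'\Big).
$$
Then $Z$ is a local $C^{1,1}$ diffeomorphism with $Z(0)=0$, and after a linear change of $y$ we have $DZ(0)=I$. In the coordinates $z$, the measure $u^{-n}dy$ is a constant multiple of $dz$, and $Q$ does not depend on $z_1$.

The maps $Z_\delta(y)=Z(\delta y)/\delta$ tend to the identity in $C^{1,1}(B_2^d)$ as $\delta\to0$. So for small $\delta$ the image $Z_\delta(B_2^d)$ contains $\frac23B_2^d$, and the functions
$$
W=W_0\circ Z_\delta,\qquad\widetilde W=W_1\circ Z_\delta
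$$
are admissible, distinct, and equal for $|y|\ge3/4$. By (\ref{balls}), the sets $\{W_0\le r^2\}$ and $\{W_1\le r^2\}$ either coincide, or lie in $\frac23B_2^d$ and differ by a translation along $e_1$. Such a translation preserves both $dz$ and $Q$. Thus the hypothesis of Lemma \ref{glue} holds, and (\ref{nu}) gives (a).

(b) For $A\subseteq\{1,\dots,n\}$ write $\theta^A=\prod_{i\in A}\theta_i$. Let $g(\theta)=1+\eps\sum_A\theta^A$, where the sum runs over the nonempty sets of even cardinality. On $\Sp$ define
$$
\|\theta\|_{L_1}=g(\theta)^{-1/n},\qquad\|\theta\|_{L_j}=g(\theta)^{-1/n}(1+\eps\theta_j^2),\quad 2\le j\le n.
$$
For small $\eps>0$ these even analytic functions are close to $1$ in $C^2$, so they define norms. By Lemma \ref{irr} it suffices to show that $\nu_K=\nu_M$ implies $K=M$.

Write $x=x(s,\theta)=s\theta/\|\theta\|_{L_1}$, so that $dx=s^{n-1}g(\theta)\,ds\,d\theta$. The vector $T(x)$ determines, and is determined by, $(s,|\theta_1|,\dots,|\theta_n|)$. Let $\sigma\in\{-1,1\}^n$ act by changing the signs of the coordinates. Then $\nu_K=\nu_M$ means that, for almost all $(s,\theta)$,
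\begin{equation}\label{signs}
\sum_\sigma c_\sigma\,g(\sigma\theta)=0,\qquad\text{where }c_\sigma=(\mathbf 1_K-\mathbf 1_M)\big(x(s,\sigma\theta)\big).
\end{equation}
The coefficients satisfy $c_{-\sigma}=c_\sigma\in\{-1,0,1\}$, and there are finitely many arrays of this kind. Fix a nonzero one, and let $\widehat c(A)=\sum_\sigma c_\sigma\sigma^A$. These numbers are not all zero, but they vanish for sets of odd cardinality. The monomials $\theta^A$ are pairwise orthogonal on $\Sp$. Hence
$$
\sum_\sigma c_\sigma\,g(\sigma\theta)=\widehat c(\emptyset)+\eps\sum_{A\neq\emptyset}\widehat c(A)\,\theta^A
$$
is a nonzero analytic function on $\Sp$, and vanishes only on a null set. So (\ref{signs}) forces all $c_\sigma$ to be zero for almost all $(s,\theta)$, and $K=M$.
\end{proof}

\section{The case of rational exponents}\label{rat}

\begin{theorem}\label{thm4}
Let $n\ge3$ and $p=2a/b\ge1$, where $a$ and $b$ are positive integers of different parity. For every symmetric convex body $L\subset\R^n$ there are symmetric convex bodies $K\ne M$ with $\mu_{L,p}(tK)=\mu_{L,p}(tM)$ for all $t>0$.
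\end{theorem}

Let $\mathcal E$ be the real linear span of the functions $e^{-t^2z_1-t^pz_2}$, $t>0$, on $\R^2$. We must find $K\ne M$ over which $h(|x|^2,\|x\|_L^p)$ has equal integrals for every $h\in\mathcal E$. The assumption on $p$ enters through the following estimate, in which $\kappa=\max\{a,b\}$.

\begin{lemma}\label{grad}
There is a constant $C$ such that for all $h\in\mathcal E$, $z\in\R^2$ and $0<\delta\le1$,
$$
|\nabla h(z)|\le C\delta^{-\kappa}\sup_{|z'-z|\le\delta}|h(z')|.
$$
\end{lemma}

\begin{proof}
Since $2a=pb$, the operator $P=(-\partial_1)^a-(-\partial_2)^b$ annihilates $\mathcal E$. As $a$ and $b$ have different parity, its symbol has squared modulus $\xi_1^{2a}+\xi_2^{2b}$. Thus $P$ is semi-elliptic, and every distributional solution of $Ph=0$ on an open set is smooth \cite[Theorem 11.1.11]{Hormander}. The closed graph theorem, applied to the Banach space of bounded continuous solutions on the open unit disc, gives $|\nabla h(0)|\le C\sup_{|w|<1}|h(w)|$ for all such solutions. Apply this to $w\mapsto h(z_1+\delta^bw_1,z_2+\delta^aw_2)$, which is again a solution.
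\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
If $L$ is a Euclidean ball, Theorem \ref{thm1} applies. So assume that $q(\theta)=\|\theta\|_L$ is not constant. We describe a body by the even function $\varphi=\rho^n/n$ on $\Sp$. The integral of $h(|x|^2,\|x\|_L^p)$ over this body is
$$
I(\varphi,h)=\int_{\Sp}\int_0^{\varphi(\theta)}h(X(s,\theta))\,ds\,d\theta,
$$
where $X(s,\theta)=\big((ns)^{2/n},(ns)^{p/n}q(\theta)^p\big)$. The map $X$ is even in $\theta$ and locally Lipschitz for $s>0$. Write $X_\varphi(\theta)=X(\varphi(\theta),\theta)$.

\smallskip
\noindent{\it Step 1: the choice of $K$.}
Take an arc $\gamma:[0,1]\to\Sp$ of a great circle and numbers with $q(\gamma(0))<c_0<c_1<q(\gamma(1))$. Since $n\ge3$, there is a unit vector $e$ orthogonal to the arc. Let $K$ be the ellipsoid $\{|x|^2-\frac12\langle x,e\rangle^2\le1\}$, and let $\varphi_*=\rho_K^n/n$. Consider the spherical rectangle
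$$
\{\gamma(s)\cos\beta+e\sin\beta:\ 0\le s\le1,\ 0\le\beta\le\beta_0\}.
$$
For small $\beta_0>0$ we have $q<c_0$ on its side $s=0$ and $q>c_1$ on its side $s=1$. Moreover, $\rho_K$ equals $1$ on the side $\beta=0$ and a larger constant on the side $\beta=\beta_0$. Choose $r_0<r_1$ strictly between these two constants.

By the Poincar\'e--Miranda theorem, the image of $(\rho,q)$ contains $[r_0,r_1]\times[c_0,c_1]$ for every continuous $\rho$ uniformly close to $\rho_K$. The map $(\rho,q)\mapsto(\rho^2,\rho^pq^p)$ is a homeomorphism of the open quadrant. Hence there are $z_*\in\R^2$, $0<R\le1$ and $0<\eta<\frac12\min\varphi_*$ with the following property. Every even $\varphi$ with $\|\varphi-\varphi_*\|_{C^2}\le\eta$ describes a convex body, and the image of $X_\varphi$ contains the closed disc of radius $2R$ about $z_*$.

Let $D_j$ be the closed disc of radius $(2-2^{-j})R$ about $z_*$, and put
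$$
\|h\|_j=\max_{D_j}|h|,\qquad E(\varphi,h)=I(\varphi,h)-I(\varphi_*,h).
$$
Below, $C_1,C_2,\dots$ depend only on the objects fixed so far. By Lemma \ref{grad},
\begin{equation}\label{gradj}
|\nabla h(z)|\le C_12^{\kappa j}\|h\|_{j+1}\qquad\text{if }\operatorname{dist}(z,D_j)\le2^{-j-2}R.
\end{equation}

\smallskip
\noindent{\it Step 2: removing a small error.}
For $\eps,\omega>0$ set $\eps_j=2^{-\kappa j}\eps$ and $\omega_j=2^{-\kappa(n+2)j}\omega$. We first choose $\eps\le\eta/4$ sufficiently small, and then take any $\omega$ which is sufficiently small in terms of $\eps$. Suppose that $\varphi_0$ is even and smooth, that $\|\varphi_0-\varphi_*\|_{C^2}\le\eta/2$, and that
\begin{equation}\label{err}
|E(\varphi_j,h)|\le\omega_j\|h\|_j\qquad\text{for all }h\in\mathcal E
\end{equation}
holds for $j=0$. We construct even smooth functions $\varphi_{j+1}=\varphi_j-g_j$ so that (\ref{err}) holds for every $j$, and
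\begin{equation}\label{gj}
\|g_j\|_{L^1}\le\omega_j,\qquad\|g_j\|_{C^2}\le\eps_j.
\end{equation}
The second bound keeps every $\varphi_j$ within $\eta$ of $\varphi_*$ in $C^2$.

Given $\varphi_j$, put $H=h\circ X_{\varphi_j}$ and $\Sigma=X_{\varphi_j}^{-1}(D_j)$. By Step 1, $\|h\|_j=\max_\Sigma|H|$. So (\ref{err}) and the Hahn--Banach and Riesz theorems give a signed measure $m_j$ on $\Sigma$, of total variation at most $\omega_j$, such that
$$
E(\varphi_j,h)=\int H\,dm_j\qquad\text{for all }h\in\mathcal E.
$$
Since $H$ is even, we may take $m_j$ even. Let $g_j$ be the convolution of $m_j$ with a standard smooth zonal probability kernel supported in a cap of radius $\eps_j$. Then $\|g_j\|_{L^1}\le\omega_j$, and
$$
\|g_j\|_{C^2}\le C_2\,\omega_j\eps_j^{-n-1}=C_2\,\omega\,\eps^{-n-2}\eps_j.
$$
Thus (\ref{gj}) holds if $C_2\omega\le\eps^{n+2}$. The new error is
\begin{align*}
E(\varphi_{j+1},h)={}&\Big(\int H\,dm_j-\int_{\Sp}Hg_j\,d\theta\Big)\\
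&+\int_{\Sp}\int_{\varphi_j(\theta)}^{\varphi_j(\theta)-g_j(\theta)}\big(h(X(s,\theta))-H(\theta)\big)\,ds\,d\theta.
\end{align*}
Each of the two terms integrates a difference of two values of $h$ against a measure of total variation at most $\omega_j$. The functions $\varphi_j$ are uniformly Lipschitz, $|g_j|\le\eps_j$, and $g_j$ is supported within $\eps_j$ of $\Sigma$. So the two arguments of $h$ lie within $C_3\eps_j$ of each other and of $D_j$. If $C_3\eps\le R/4$, then (\ref{gradj}) applies on the segment joining them, and
$$
|E(\varphi_{j+1},h)|\le2C_1C_3\,\eps\,\omega_j\|h\|_{j+1}.
$$
This is (\ref{err}) for $j+1$, provided that $2C_1C_3\eps\le2^{-\kappa(n+2)}$.

By (\ref{gj}), the functions $\varphi_j$ converge in $C^2$. Their limit $\varphi_\infty$ describes a symmetric convex body $M$, and
\begin{equation}\label{lim}
E(\varphi_\infty,h)=0\ \text{ for all }h\in\mathcal E,\qquad\|\varphi_\infty-\varphi_0\|_{L^1}\le2\omega.
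\end{equation}

\smallskip
\noindent{\it Step 3: the initial perturbation.}
Choose $\theta_*$ with $X_{\varphi_*}(\theta_*)=z_*$. Let $g$ be an even smooth function supported in the caps of radius $r$ about $\pm\theta_*$, with $\int g\,d\theta=0$ and $\|g\|_{L^1}=1$. Put $\varphi_0=\varphi_*+4\omega g$. Since $g$ has mean zero,
$$
E(\varphi_0,h)=\int_{\Sp}\int_{\varphi_*(\theta)}^{\varphi_0(\theta)}\big(h(X(s,\theta))-h(z_*)\big)\,ds\,d\theta.
$$
When $r$ and $\omega\|g\|_\infty$ are small, Lemma \ref{grad} bounds the absolute value of this integral by $C_4(r+\omega\|g\|_\infty)\,\omega\|h\|_0$. Fix a small $r$, then $g$, and then a sufficiently small $\omega$. The assumptions of Step 2 now hold. By (\ref{lim}), $\mu_{L,p}(tM)=\mu_{L,p}(tK)$ for all $t>0$, while
$$
\|\varphi_\infty-\varphi_*\|_{L^1}\ge4\omega-2\omega>0.
$$
Hence $M\ne K$.
\end{proof}

\begin{remark}
For $p=2$ the measure $\mu_{L,p}$ depends on the single norm $(|x|^2+\|x\|_L^2)^{1/2}$, so it is not determining by Theorem \ref{thm1}. If $a$ and $b$ are both odd, the equation $Ph=0$ has bounded plane wave solutions of arbitrarily high frequency, and the proof of Lemma \ref{grad} breaks down. For $n\ge3$, the smallest integer exponent that we cannot decide is $p=6$.
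\end{remark}

\end{document}
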